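# Online Network Resource Allocation under Arbitrary Demands: Optimal Regret–Backlog Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online convex optimization (OCO) methods for network resource allocation use one cost gradient per slot, and are compared with the sequence of per-slot minimizers. Their guarantees require these minimizers to move slowly, and become void when demand keeps fluctuating. This paper asks what can be achieved when the costs have total variation $V$ over $T$ slots, while the demands at $m$ nodes vary arbitrarily. An indexed augmented Lagrangian (IAL) method is developed that keeps all queues bounded by a constant, with dynamic regret $\mathcal O\big(T^{\frac{m+2}{m+4}}+V^{\frac{2}{m+6}}T^{\frac{m+4}{m+6}}\big)$ for any number of decision variables. This rate is proved optimal for every $m$. For $m\ge3$, the whole tradeoff between regret and queue length is determined up to constant factors, as is the tradeoff between regret and accumulated constraint violation (dynamic fit). The two differ polynomially. For a fixed unknown cost, bounded fit entails regret $\Theta(T^{2/3})$ for every $m\ge3$, whereas bounded queues entail an exponent that tends to one as $m$ grows.

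## I. Introduction

Online convex optimization (OCO) models a learner who must act before the current cost is known [1]. In a changing environment, performance is naturally measured by the *dynamic regret* relative to the per-slot minimizers. With a fixed feasible set and costs of total variation $V\ge1$, gradient feedback yields dynamic regret of order $V^{1/3}T^{2/3}$ [2].

Chen, Ling, and Giannakis [3] studied this benchmark under time-varying constraints that need only hold in the long term. Their modified online saddle-point (MOSP) method has sub-linear dynamic regret and fit when both the constraints and the per-slot minimizers have sub-linear variation. Their main application is a cloud network with constraints $\mathbf A\mathbf x+\mathbf b_t\le\mathbf 0$, where $\mathbf b_t$ is the demand. There, the long-term constraint arises by relaxing a queue recursion, and one appeal of MOSP is that it takes a single cost gradient per slot.

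However, the demands simulated in [3] are i.i.d. or sinusoidal, and both kinds have variation linear in $T$. Later work improved the rates and weakened the assumptions [4]–[7], but its dynamic regret bounds still grow with the path length of the minimizers. That length is also linear when a binding demand keeps fluctuating. Even the bounds designed for periodic constraints in [8] are linear for a fixed period and amplitude.

Arbitrary constraint sequences are allowed in [9]–[12], and [12] treats precisely the additive perturbations considered here, but these works use static benchmarks. Universal scheduling [13] handles arbitrary demands against a dynamic benchmark, by optimizing a fully known cost in every slot. The offline optimum of the long-term problem is unattainable in general [14]. Table I compares these settings.

**Table I. Related works on time-varying constraints**

| Reference | Benchmark | Cost information used | Arbitrary demands |
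|---|---|---|---|
| [9]–[12] | Static | Gradient | Yes |
| [3]–[7] | Dynamic | Gradient | No |
| [13] | Dynamic | Entire cost, before acting | Yes |
| This work | Dynamic | Gradient | Yes |

This leaves a basic question about the model of [3]. *With one gradient per slot, does the demand need a variation budget at all, and if not, how much queueing must replace it?* The contributions of this paper are as follows.

- **c1)** We show that no budget is needed. The IAL method has sub-linear dynamic regret and constant queue lengths whenever $V=o(T)$ (Theorem 1).
- **c2)** We prove that its regret is optimal for every $m$. We also determine the minimax regret for every allowed queue length above a constant, up to constant factors for $m\ge3$ and logarithmic factors for $m=2$ (Theorems 2 and 3).
- **c3)** We do the same for the dynamic fit. This shows that relaxing the queues to a long-term constraint changes the minimax exponent.

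*Outline.* Section II formulates the problem. Section III presents the algorithms and their analysis, and Section IV establishes their optimality. Section V concludes.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\|f\|_\infty:=\max_{\mathbf x\in\mathcal X}|f(\mathbf x)|$, and $\mathcal P_{\mathcal Y}$ is the projection onto $\mathcal Y$. Vector inequalities, the positive part $[\cdot]^+$, and the floor $\lfloor\cdot\rfloor$ act entry-wise. The symbols $\mathcal O,\Omega,\Theta$ hide constants that depend only on $m$ and on the parameters $G,R,M,\epsilon$ below.

## II. OCO with Arbitrary Demands

This section introduces the model and two ways of measuring feasibility.

### A. Problem formulation

In slot $t$, the learner selects $\mathbf x_t$ from a known set $\mathcal X$ of any finite dimension, and incurs the cost $f_t(\mathbf x_t)$. The constraint function is

$$\mathbf g_t(\mathbf x):=\mathbf a(\mathbf x)+\mathbf b_t\in\mathbb R^m \tag{1}$$

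where the map $\mathbf a$ is known. In the network of [3], $\mathbf a(\mathbf x)=\mathbf A\mathbf x$ with $\mathbf A$ the incidence matrix, and $m$ is the number of nodes.

After acting, the learner observes the demand $\mathbf b_t$, the value $f_t(\mathbf x_t)$, and one subgradient $\nabla f_t(\mathbf x_t)$. The only restriction on temporal variation is

$$\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty\le V \tag{2}$$

with $V\in[0,T]$ known. The case $V=0$ is that of a fixed but unknown cost.

### B. Performance and feasibility metrics

Let $\mathbf x_t^*$ minimize $f_t$ over $\{\mathbf x\in\mathcal X:\mathbf g_t(\mathbf x)\le\mathbf 0\}$. Following [3], the dynamic regret and the dynamic fit are

$${\rm Reg}^{\rm d}_T:=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big),\qquad {\rm Fit}^{\rm d}_T:=\Big\|\Big[\sum_{t=1}^T\mathbf g_t(\mathbf x_t)\Big]^+\Big\|.$$

The queues evolve as $\mathbf q_{t+1}=[\mathbf q_t+\mathbf g_t(\mathbf x_t)]^+$ from $\mathbf q_1=\mathbf 0$, and we call $\|\mathbf q_t\|$ the *backlog*. Unrolling the recursion gives

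$$q^i_{t+1}=\max_{1\le s\le t+1}\ \sum_{\tau=s}^t g^i_\tau(\mathbf x_\tau). \tag{3}$$

Hence ${\rm Fit}^{\rm d}_T\le\|\mathbf q_{T+1}\|$. The fit gives credit for service offered before the demand arrives, whereas the backlog does not.

The next example shows that fluctuating demand can defeat MOSP itself, and not only its analysis.

**Example 1.** Let $\mathcal X=[-1,1]$, $g_t(x)=b_t-x$, and $f_t(x)=f(x):=x^2/4+\gamma x$. With both stepsizes equal to $\alpha\in(0,1)$, MOSP reads

$$x_t=\mathcal P_{\mathcal X}\big(x_{t-1}-\alpha f'(x_{t-1})+\alpha\lambda_t\big),\qquad\lambda_{t+1}=[\lambda_t+\alpha(b_t-x_t)]^+.$$

Define $\omega\in(0,\pi/3)$ by $2-2\cos\omega=\alpha^2$, and put

$$x_t=\cos(\omega t+\varphi),\qquad b_t=\frac{x_t-x_{t-1}}{2\alpha},\qquad\lambda_t=\gamma+\frac{x_{t-1}}2+2b_t.$$

Take $\gamma\le3/2$ to be the amplitude of the sinusoid $x_{t-1}/2+2b_t$, and choose $\varphi$ so that $\lambda_1=0$. Then $\lambda_t\ge0$, and both recursions hold because $x_{t+1}-2x_t+x_{t-1}=-\alpha^2x_t$. The feasible point $b_t$ has amplitude $1/2$, so

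$${\rm Reg}^{\rm d}_T\ge\sum_{t=1}^T\big(f(x_t)-f(b_t)\big)\ge\frac{3T}{32}-\mathcal O(1/\alpha).$$

From this initial point, the stepsize $\alpha=T^{-1/3}$ of [3] thus gives linear regret on a fixed cost.

## III. Indexed Augmented Lagrangian (IAL) Method

This section develops a method with constant backlog, and then shows how a larger backlog can be traded for regret.

### A. Algorithm development

Because the demand enters (1) additively, it can be served one slot late. Indeed, for any $t_1\le t_2$,

$$\sum_{t=t_1}^{t_2}\mathbf g_t(\mathbf x_t)=\mathbf g_{t_2}(\mathbf x_{t_1})+\sum_{t=t_1+1}^{t_2}\mathbf g_{t-1}(\mathbf x_t). \tag{4}$$

We therefore maintain a virtual queue $\mathbf p_t$ for the delayed demands. Given a grid width $h>0$, define the *state* and its *cell* as

$$\mathbf z_t:=\mathbf p_t+\mathbf b_{t-1},\qquad\mathbf c_t:=h\lfloor\mathbf z_t/h\rfloor. \tag{5}$$

A single primal iterate cannot follow a state that jumps. IAL instead stores one iterate $\hat{\mathbf x}(\mathbf c)$ per visited cell, and plays $\mathbf x_t=\hat{\mathbf x}(\mathbf c_t)$. With $\mu>0$ a penalty parameter and $\epsilon$ the Slater margin of Assumption 4 below, let

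$$\Psi(\mathbf w):=\frac\mu2\big\|[\mathbf w]^+\big\|^2,\qquad\mathcal X(\mathbf c):=\Big\{\mathbf x\in\mathcal X:\big\|[\mathbf a(\mathbf x)+\mathbf c]^+\big\|\le\frac\epsilon2\Big\}.$$

Only the iterate just played is updated, by

$$\hat{\mathbf x}(\mathbf c_t)\leftarrow\arg\min_{\mathbf x\in\mathcal X(\mathbf c_t)}\ \nabla f_t(\mathbf x_t)^\top\mathbf x+\Psi\big(\mathbf a(\mathbf x)+\mathbf c_t\big)+\frac{\|\mathbf x-\mathbf x_t\|^2}{2\alpha}. \tag{6}$$

The virtual queue is updated without rounding, by

$$\mathbf p_{t+1}=[\mathbf a(\mathbf x_t)+\mathbf z_t]^+=[\mathbf p_t+\mathbf g_{t-1}(\mathbf x_t)]^+. \tag{7}$$

> **Algorithm 1. IAL method**
>
> **Initialize:** play any $\mathbf x_1\in\mathcal X$, observe $\mathbf b_1$, and set $\mathbf p_2=\mathbf 0$.
>
> **For** $t=2,\dots,T$:
> 1. Form $\mathbf c_t$ by (5). If this cell is new, let $\hat{\mathbf x}(\mathbf c_t)$ be any point of $\mathcal X(\mathbf c_t)$.
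> 2. Play $\mathbf x_t=\hat{\mathbf x}(\mathbf c_t)$, and observe $\mathbf b_t$ and $\nabla f_t(\mathbf x_t)$.
> 3. Perform (6) and (7).

**Remark 1.** The penalty $\Psi$ is that of the method of multipliers [15], which was used for online problems in [16]. As in MOSP, step (6) linearizes the cost but not the constraint. Running one learner per cell of a context space is also a known device [17]. The essential choice here is the index $\mathbf z_t$, the sum of the demand and the scaled multiplier. Rounding it costs only $\mathcal O(h^2)$ per slot, even for non-smooth costs (Lemma 1). Accuracy $\delta$ therefore takes $\mathcal O(\delta^{-m/2})$ cells rather than $\mathcal O(\delta^{-m})$. The same square-root saving underlies the approximation of convex bodies by polytopes [18] and of one-parameter solution paths [19].

### B. Performance analysis

We work under the following conditions.

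**Assumption 1.** Each $f_t$ and each entry of $\mathbf a$ is convex and continuous on $\mathcal X$.

**Assumption 2.** For all $t$ and $\mathbf x\in\mathcal X$, we have $\|\nabla f_t(\mathbf x)\|\le G$ and $\|\mathbf g_t(\mathbf x)\|\le M$.

**Assumption 3.** The set $\mathcal X$ is compact and convex, with diameter at most $R$.

**Assumption 4.** There is $\epsilon>0$ such that, for every $t$, some $\tilde{\mathbf x}_t\in\mathcal X$ satisfies $\mathbf g_t(\tilde{\mathbf x}_t)\le-\epsilon\mathbf 1$.

These correspond to the assumptions of [3]. Here the Slater point may depend on $t$, and $\epsilon$ need not exceed the per-slot change of the constraints. Note that $\epsilon\le M$ and $\|\mathbf b_t-\mathbf b_s\|\le2M$.

**Theorem 1.** *Let Assumptions 1–4 and (2) hold. For $\delta\in(0,1]$, run IAL with $\mu=8GR/\epsilon^2$, $\alpha=\delta R/G$, and $h=\epsilon\sqrt{\delta/(8m)}$. Then the method is well defined, $\|\mathbf q_t\|\le\sqrt m\,(M+\epsilon)$ for all $t$, and*

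$${\rm Reg}^{\rm d}_T\le6GR\,\delta T+\frac{3N}{\delta}\Big(GR+\frac V\delta\Big)+GR+2V \tag{8}$$

*where $N:=\big(2+(2M+\epsilon)/h\big)^m=\mathcal O(\delta^{-m/2})$.*

*Proof.* See Appendix A. ∎

The backlog bound does not depend on $\delta$, so $\delta$ can be tuned for regret alone. For integers $j\ge0$, define

$$\delta_j:=\max\Big\{T^{-\frac2{j+4}},\ (V/T)^{\frac2{j+6}}\Big\} \tag{9}$$

and observe that $T^{-1/2}\le\delta_0\le\delta_m\le1$.

**Corollary 1.** *With $\delta=\delta_m$, IAL has constant backlog and fit, and*

$${\rm Reg}^{\rm d}_T=\mathcal O(T\delta_m)=\mathcal O\Big(T^{\frac{m+2}{m+4}}+V^{\frac2{m+6}}T^{\frac{m+4}{m+6}}\Big).$$

*Proof.* By (9), each of $\delta_m^{-m/2-1}$, $V\delta_m^{-m/2-2}$, $V$, and $1$ is at most $T\delta_m$. Substitute these bounds into (8). ∎

### C. Beyond bounded backlog

If longer queues are acceptable, the demand can be smoothed until one iterate suffices. Fix an integer window $K\in[1,T]$. Let $\mathcal Y_t:=\mathcal X$ for $t<K$, and

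$$\mathcal Y_t:=\Big\{\mathbf x\in\mathcal X:\ \mathbf a(\mathbf x)+\frac1K\sum_{i=0}^{K-1}\mathbf b_{t-i}\le\mathbf 0\Big\},\qquad t\ge K.$$

The *windowed method* starts from any $\mathbf x_1\in\mathcal X$, and iterates

$$\mathbf x_{t+1}=\mathcal P_{\mathcal Y_t}\big(\mathbf x_t-\alpha\nabla f_t(\mathbf x_t)\big),\qquad\alpha=\frac{R}{G\sqrt K}. \tag{10}$$

Its *prepaid* variant plays any $\mathbf x_1$, and then $\mathbf x_t=\tilde{\mathbf x}_{t-1}$ up to slot $T_0:=1+\lceil(3K+1)M/\epsilon\rceil$. It runs (10) on the remaining slots, if any, with window $\min\{K,T-T_0\}$.

**Theorem 2.** *Let Assumptions 1–4 and (2) hold.*

*(i) The windowed method has $\|\mathbf q_t\|\le3\sqrt m\,MK$ for all $t$, and*

$${\rm Reg}^{\rm d}_T\le\frac{2GRT}{\sqrt K}+KV. \tag{11}$$

*(ii) The prepaid variant has ${\rm Fit}^{\rm d}_t\le M$ for all $t$, and ${\rm Fit}^{\rm d}_t=0$ for $t\ge T_0$. Its regret exceeds the bound (11) by at most $GRT_0$.*

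*Proof.* See Appendix B. ∎

## IV. Fundamental Limits

We now show that, for $m\ge3$, one of the three methods above is order-optimal in every regime.

### A. Minimax tradeoffs

An *instance* consists of $\mathcal X$, $\mathbf a$, the sequence $\{f_t,\mathbf b_t\}$, and a rule for selecting subgradients. It is fixed in advance, has any finite dimension, and satisfies Assumptions 1–4 and (2). Algorithms receive the feedback of Section II-A, and may use randomization and unlimited computation.

Let $\mathcal R^{\rm q}(T,V,B)$ be the infimum of the worst-case expected dynamic regret over algorithms that ensure $\mathbb E\|\mathbf q_t\|\le B$ for all $t\le T+1$ on every instance. Define $\mathcal R^{\rm f}(T,V,B)$ in the same way under the weaker requirement $\mathbb E\,{\rm Fit}^{\rm d}_T\le B$.

**Theorem 3.** *Let $M\ge2\sqrt m\,\epsilon$, $0\le V\le T$, and $B\ge B_0:=3\sqrt m\,M$.*

*(i) If $m\ge3$, then*

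$$\mathcal R^{\rm q}(T,V,B)=\Theta\Big(T\max\big\{\delta_0,\ \min\{B^{-1/2},\,\delta_m\}\big\}\Big), \tag{12}$$

$$\mathcal R^{\rm f}(T,V,B)=\Theta\Big(T\max\big\{\delta_0,\ \min\{B^{-1/2},\,T^{-1/3}\}\big\}\Big). \tag{13}$$

*If $m=2$, both relations hold up to factors polylogarithmic in $T$.*

*(ii) For every $m\ge1$ and $B\le B_0\delta_m^{-3/2}$, we have $\mathcal R^{\rm q}(T,V,B)=\Theta(T\delta_m)$.*

*(iii) If $m=1$ and $B\le B_0T^{3/5}$, then $\mathcal R^{\rm f}(T,0,B)=\Theta(T^{3/5})$.*

*Proof.* See Appendix C. ∎

Relation (12) has three regimes. A backlog below $\delta_m^{-2}$ is no more useful than a constant one. Between $\delta_m^{-2}$ and $\delta_0^{-2}$, the regret decreases as $T/\sqrt B$. Beyond $\delta_0^{-2}$, it has the same order as in the absence of constraints. The middle regime resembles the square-root law for energy and delay in [20], although here the delay pays for learning the cost.

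### B. Revisiting the long-term relaxation

Setting $V=0$ and $B=B_0$ in Theorem 3 separates the queueing problem from its relaxation.

**Corollary 2.** *For a fixed unknown cost and arbitrary demands, the minimax dynamic regret is as follows.*

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Bounded backlog | $\Theta(T^{3/5})$ | $\Theta(T^{2/3})$ | $\Theta\big(T^{(m+2)/(m+4)}\big)$ |
| Bounded fit | $\Theta(T^{3/5})$ | $T^{2/3}$ up to logarithms | $\Theta(T^{2/3})$ |

The separation persists for drifting costs. When $V\ge1$, bounded fit is compatible with the unconstrained rate $V^{1/3}T^{2/3}$, whereas bounded backlog forces $V^{2/(m+6)}T^{(m+4)/(m+6)}$.

**Remark 2.** Corollary 2 of [3] gives regret $\mathcal O(T^{(1+\beta)/2})$ and fit $\mathcal O(T^{1-\beta})$ when the minimizers and the constraints have variation $o(T^\beta)$. For a fixed cost, Theorem 2 gives the same pairs with unrestricted demands. By (13), they are then optimal for $m\ge3$ and $\beta\le1/3$. For time-varying costs, the hypotheses of [3] and the budget (2) are incomparable.

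**Remark 3.** The tradeoff is the price of using one gradient per slot. A learner who sees all of $f_{t-1}$ and solves the per-slot problem can play $\mathbf x_{t-1}^*$. By (4) and (17) below, this gives bounded backlog and regret at most $GR+2V$. In contrast, seeing $\mathbf b_t$ before acting does not change the rates, since the proof of Theorem 3 allows it.

**Remark 4.** As usual for dimension-free rates, the hard instances have a dimension that grows with $T$. The separation survives in fixed dimension. For $m\ge3$ and constant $B$, apply Lemma 3 below with

$$k=\lceil8CB\rceil,\quad n=\lfloor(T/k)^{1/m}\rfloor,\quad L=\lceil n^2/8\rceil,\quad J=\lfloor n^m/L\rfloor,\quad H=1,\quad r=n^{-2}.$$

For large $T$, this shows that bounded backlog forces regret of order at least $T^{1-2/m}$ in dimension $m+16k$. The exponent exceeds $2/3$ once $m\ge7$.

## V. Concluding Remarks

Gradient-based resource allocation can match the per-slot minimizers on average under arbitrary demands, with constant queues. The optimal regret depends on the number of nodes, and for three or more nodes its dependence on the allowed backlog or fit has been determined up to constants.

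Some questions remain open. The full tradeoff for $m=1$ and the logarithmic factors for $m=2$ are not settled here. The lower bounds use non-smooth, non-separable costs, so faster rates may hold for the separable costs of the cloud network in [3]. A distributed version of IAL, and one that does not need to know $V$, would also be of interest.

## Appendix

We begin with the lemma that controls rounding. Define

$$F_t(\mathbf x,\mathbf z):=f_t(\mathbf x)+\Psi\big(\mathbf a(\mathbf x)+\mathbf z\big),\qquad\Phi_t(\mathbf z):=\min_{\mathbf x\in\mathcal X}F_t(\mathbf x,\mathbf z),$$

and the gap $\Gamma_t(\mathbf x,\mathbf z):=F_t(\mathbf x,\mathbf z)-\Phi_t(\mathbf z)$.

**Lemma 1.** *For all $\mathbf x\in\mathcal X$ and $\mathbf z,\mathbf c\in\mathbb R^m$,*

$$\Gamma_t(\mathbf x,\mathbf z)\le2\,\Gamma_t(\mathbf x,\mathbf c)+\mu\|\mathbf z-\mathbf c\|^2.$$

*Proof.* Let $\mathbf z':=2\mathbf c-\mathbf z$. Since $\nabla\Psi$ is $\mu$-Lipschitz,

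$$F_t(\mathbf x,\mathbf z)+F_t(\mathbf x,\mathbf z')\le2F_t(\mathbf x,\mathbf c)+\mu\|\mathbf z-\mathbf c\|^2.$$

Since $\Psi$ is convex and entry-wise nondecreasing, $F_t$ is jointly convex. Hence $\Phi_t$ is convex, and $\Phi_t(\mathbf z)+\Phi_t(\mathbf z')\ge2\Phi_t(\mathbf c)$. Subtract this from the previous inequality, and drop the term $\Gamma_t(\mathbf x,\mathbf z')\ge0$. ∎

### A. Proof of Theorem 1

The parameters satisfy $h\sqrt m\le\epsilon/2$ and $\mu mh^2=GR\delta$. Moreover, a point $\mathbf x\in\mathcal X$ lies in $\mathcal X(\mathbf c)$ exactly when $\Psi(\mathbf a(\mathbf x)+\mathbf c)\le GR$.

*Backlog.* We show by induction that $\|\mathbf p_t\|\le\epsilon$. If this holds at $t$, then $\mathbf c_t\le\mathbf z_t$ gives

$$\mathbf a(\tilde{\mathbf x}_{t-1})+\mathbf c_t\le\mathbf g_{t-1}(\tilde{\mathbf x}_{t-1})+\mathbf p_t\le\mathbf 0. \tag{14}$$

Thus the compact convex set $\mathcal X(\mathbf c_t)$ is nonempty. Since $\mathbf x_t\in\mathcal X(\mathbf c_t)$,

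$$\|\mathbf p_{t+1}\|\le\big\|[\mathbf a(\mathbf x_t)+\mathbf c_t]^+\big\|+\|\mathbf z_t-\mathbf c_t\|\le\epsilon/2+h\sqrt m\le\epsilon,$$

which completes the induction.

By (7), $\mathbf g_{t-1}(\mathbf x_t)\le\mathbf p_{t+1}-\mathbf p_t$. Every entry of (4) is therefore at most $M+\epsilon$, and (3) gives the backlog bound. Each entry of $\mathbf z_t$ stays in an interval of length $2M+\epsilon$, so at most $N$ cells are visited.

*Learning within a cell.* Put $\theta:=GR\delta$. Split the horizon greedily into segments, starting a new one whenever the variation accumulated in the current one would exceed $\theta$. There are at most $1+V/\theta$ segments.

Fix a segment with first slot $s$, and a cell $\mathbf c$ visited in it. Write $\psi(\mathbf x):=\Psi(\mathbf a(\mathbf x)+\mathbf c)$, and let $\mathbf v$ minimize $F_s(\cdot,\mathbf c)$ over $\mathcal X$. By (14), $\psi$ vanishes at some $\tilde{\mathbf x}\in\mathcal X$. Hence $\psi(\mathbf v)\le f_s(\tilde{\mathbf x})-f_s(\mathbf v)\le GR$, so $\mathbf v\in\mathcal X(\mathbf c)$.

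Consider a slot $t$ of the segment with $\mathbf c_t=\mathbf c$, and let $\mathbf x^+$ be the minimizer in (6). Strong convexity of that problem yields

$$\nabla f_t(\mathbf x_t)^\top(\mathbf x^+-\mathbf v)+\psi(\mathbf x^+)-\psi(\mathbf v)\le\frac{\|\mathbf v-\mathbf x_t\|^2-\|\mathbf v-\mathbf x^+\|^2-\|\mathbf x^+-\mathbf x_t\|^2}{2\alpha}.$$

It follows that

$$\begin{aligned}\Gamma_t(\mathbf x_t,\mathbf c)&\overset{(a)}\le F_t(\mathbf x_t,\mathbf c)-F_t(\mathbf v,\mathbf c)+2\theta\\&\overset{(b)}\le\psi(\mathbf x_t)-\psi(\mathbf x^+)+\frac{\|\mathbf v-\mathbf x_t\|^2-\|\mathbf v-\mathbf x^+\|^2}{2\alpha}+\frac{\alpha G^2}2+2\theta\end{aligned}$$

where (a) uses $\|f_t-f_s\|_\infty\le\theta$ twice; and (b) uses the convexity of $f_t$, the preceding inequality, and $G\|\mathbf x_t-\mathbf x^+\|\le\alpha G^2/2+\|\mathbf x_t-\mathbf x^+\|^2/(2\alpha)$.

The point $\mathbf x^+$ is played at the next visit to $\mathbf c$. The differences therefore telescope over the visits in the segment, to at most $GR+R^2/(2\alpha)\le3GR/(2\delta)$. Summing over cells and segments gives

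$$\sum_{t=2}^T\Gamma_t(\mathbf x_t,\mathbf c_t)\le\frac{3N}{2\delta}\Big(GR+\frac V\delta\Big)+\frac52GR\,\delta T. \tag{15}$$

*Regret.* By (7), $F_t(\mathbf x_t,\mathbf z_t)=f_t(\mathbf x_t)+\Psi(\mathbf p_{t+1})$. Since $\mathbf a(\mathbf x_{t-1}^*)+\mathbf z_t\le\mathbf p_t$, we also have $\Phi_t(\mathbf z_t)\le f_t(\mathbf x_{t-1}^*)+\Psi(\mathbf p_t)$. Therefore

$$\sum_{t=2}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_{t-1}^*)\big)\overset{(c)}\le\sum_{t=2}^T\Gamma_t(\mathbf x_t,\mathbf z_t)\overset{(d)}\le2\sum_{t=2}^T\Gamma_t(\mathbf x_t,\mathbf c_t)+GR\,\delta T \tag{16}$$

where (c) telescopes $\Psi(\mathbf p_t)$ from $\mathbf p_2=\mathbf 0$, and (d) is Lemma 1.

Finally, (2) gives $f_1(\mathbf x_1)-f_T(\mathbf x_T^*)\le GR+V$ and $\sum_{t\ge2}\big(f_t(\mathbf x_{t-1}^*)-f_{t-1}(\mathbf x_{t-1}^*)\big)\le V$. Hence

$${\rm Reg}^{\rm d}_T\le\sum_{t=2}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_{t-1}^*)\big)+GR+2V. \tag{17}$$

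Combining (15)–(17) proves (8). ∎

### B. Proof of Theorem 2

*(i)* Let $\bar{\mathbf x}_t:=\frac1K\sum_{i=0}^{K-1}\mathbf x^*_{t-i}$, with indices taken modulo $T$. By convexity of $\mathbf a$, we have $\bar{\mathbf x}_t\in\mathcal Y_t$. Non-expansiveness of the projection in (10) then gives

$$f_t(\mathbf x_t)-f_t(\bar{\mathbf x}_t)\le\frac{\|\mathbf x_t-\bar{\mathbf x}_t\|^2-\|\mathbf x_{t+1}-\bar{\mathbf x}_t\|^2}{2\alpha}+\frac{\alpha G^2}2.$$

Since $\|\bar{\mathbf x}_{t+1}-\bar{\mathbf x}_t\|\le R/K$, replacing $\bar{\mathbf x}_t$ by $\bar{\mathbf x}_{t+1}$ in the second squared distance changes it by at most $2R^2/K$. Summing and using $K\le T$, we obtain

$$\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\bar{\mathbf x}_t)\big)\le\frac{R^2}{2\alpha}+\frac{R^2T}{\alpha K}+\frac{\alpha G^2T}2\le\frac{2GRT}{\sqrt K}.$$

The cyclic variation of the costs is at most $2V$, so $\sum_t\|f_t-f_{t-i}\|_\infty\le2iV$. By Jensen's inequality,

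$$\sum_{t=1}^Tf_t(\bar{\mathbf x}_t)\le\frac1K\sum_{i=0}^{K-1}\sum_{t=1}^Tf_t(\mathbf x^*_{t-i})\le\sum_{t=1}^Tf_t(\mathbf x_t^*)+(K-1)V,$$

which proves (11).

For $t>K$, we have $\mathbf g_t(\mathbf x_t)\le\frac1K\sum_{i=1}^K(\mathbf b_t-\mathbf b_{t-i})$. For $K<t_1\le t_2$,

$$\sum_{t=t_1}^{t_2}(\mathbf b_t-\mathbf b_{t-i})=\sum_{l=0}^{i-1}(\mathbf b_{t_2-l}-\mathbf b_{t_1-1-l})\le2Mi\,\mathbf 1.$$

Averaging over $i$ gives $M(K+1)\mathbf 1$, and the first $K$ slots add at most $MK\mathbf 1$. Every interval sum of $\mathbf g_t(\mathbf x_t)$ is thus at most $3MK\mathbf 1$, and (3) gives the backlog bound.

*(ii)* For $t\le T_0$, identity (4) gives

$$\sum_{s=1}^t\mathbf g_s(\mathbf x_s)\le\mathbf g_t(\mathbf x_1)-(t-1)\epsilon\mathbf 1.$$

The fit is therefore at most $M$, and at $t=T_0$ the sum is at most $-3MK\mathbf 1$. By the interval bound in part (i), it remains nonpositive afterwards.

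Each prepaid slot adds at most $GR$ to the regret. The other slots obey (11), also when the window is shortened to $T-T_0<K$, because then $\sqrt{T-T_0}\le T/\sqrt K$. ∎

### C. Proof of Theorem 3

*Upper bounds.* By (9), $KV\le T\delta_0$ whenever $K\le\delta_0^{-2}$. We thus have three guarantees.

- IAL has backlog at most $B_0$ and regret $\mathcal O(T\delta_m)$.
- The windowed method with $K=\lfloor\min\{B/B_0,\delta_0^{-2}\}\rfloor$ has backlog at most $B$ and regret $\mathcal O(T\max\{\delta_0,B^{-1/2}\})$.
- The prepaid variant with $K=\lfloor\min\{T^{2/3},\delta_0^{-2}\}\rfloor$ has fit at most $M$ and regret $\mathcal O(T\max\{\delta_0,T^{-1/3}\})$.

Since the backlog bounds the fit, taking the best admissible method gives all the upper bounds.

*Plan for the lower bounds.* We hide a separate hard problem at each of many demand values. The difficulty is that a learner can earn negative regret by shifting work to slots where the resource is cheap. To limit this gain, we make the marginal price a martingale that nevertheless keeps reaching new values.

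Call a martingale $\mathbf w_1=\mathbf 0,\mathbf w_2,\dots,\mathbf w_L$ in $\{-n,\dots,n\}^m$ an *$(n,L)$-tour* if its expected number of distinct values is at least $L/2$.

**Lemma 2.** *For all $m,n\ge1$, there is an $(n,n)$-tour. For $m\ge3$, there is an $(n,\lceil n^2/8\rceil)$-tour. For $m=2$, there is an $(n,L)$-tour with $L\le n^2$ and $L=\Omega(n^2/\log(2n))$.*

*Proof.* For the first claim, run a simple random walk on one axis. Record its position each time it reaches a new point, until $n$ points are recorded. The walk is bounded by $n-1$ until then, so optional stopping shows that the record is a martingale.

For the other claims, run a simple random walk $\mathbf S_j$ in $\mathbb Z^3$ or $\mathbb Z^2$, and stop it at the first time $\tau$ with $\|\mathbf S_\tau\|\ge n$. Its coordinates stay in $[-n,n]$, and Doob's inequality gives $\mathbb P(\tau\le j)\le j/n^2$.

In $\mathbb Z^3$, time reversal shows that $\mathbf S_j$ is a new point with probability at least that of never returning to the origin. The latter exceeds $0.65$ [21]. Take $\mathbf w_l=\mathbf S_{\min\{l-1,\tau\}}$ for $l\le\lceil n^2/8\rceil$. Each $\mathbf w_l$ is new with probability at least $0.65-1/8>1/2$.

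In $\mathbb Z^2$, the number of points visited in $j$ steps, divided by $j/\log j$, tends to $\pi$ in probability [22]. Take $j=\lfloor n^2/8\rfloor$ and $L=\lfloor j/\log j\rfloor$. For large $n$, the stopped walk visits at least $L$ points with probability at least $1/2$. Record its first $L$ distinct positions, padding with $\mathbf S_\tau$ if necessary, and apply optional stopping. For the finitely many remaining $n$, take $L=1$. ∎

**Lemma 3.** *Let $C:=2048\sqrt m/\epsilon$. Suppose that an $(n,L)$-tour exists, and that $r>0$ and the positive integers $k,J,H$ satisfy*

$$r\le\min\{k^{-1/2},n^{-2}\},\qquad JL\le n^m,\qquad kLJH\le T,\qquad2r(H-1)\le V, \tag{18}$$

$$kL\ge Cn^2B. \tag{19}$$

*Then $\mathcal R^{\rm q}(T,V,B)=\Omega(rkLJH)$. If $J=H=1$, the same bound holds for $\mathcal R^{\rm f}$. If $n=L=J=1$, it holds for both quantities without condition (19).*

*Proof.* We construct a random instance and bound the regret in three further steps.

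*Construction.* Put $d:=16k$ and $\kappa:=64rn^2\le64$. Let $\mathbf x=(\mathbf u,\mathbf y)$ range over $\mathcal X:=[0,2]^m\times[-r,r]^d$. Call the points $\boldsymbol\beta\in\{0,\frac1{4n},\dots,1\}^m$ *sites*. Given signs $s_{\boldsymbol\beta j}\in\{\pm1\}$ and a current site $\boldsymbol\beta_t$, define

$$\ell_{\boldsymbol\beta}(\mathbf u):=\kappa\Big(\boldsymbol\beta^\top\mathbf u-\frac{\|\boldsymbol\beta\|^2}2\Big),\qquad f(\mathbf x):=\max_{\boldsymbol\beta,\ j\le d}\big\{\ell_{\boldsymbol\beta}(\mathbf u)+s_{\boldsymbol\beta j}y^j\big\},\qquad\mathbf g_t(\mathbf x):=\epsilon(\boldsymbol\beta_t-\mathbf u).$$

Then $\|\mathbf g_t\|\le2\sqrt m\,\epsilon\le M$, and $\mathbf u=2\cdot\mathbf 1$ gives a Slater point. The diameter is at most $2\sqrt{m+16}$, and the gradients have norm at most $64\sqrt m+1$. Rescaling $\mathbf x$ and multiplying the cost by a constant in $(0,1]$ meets the given $R$ and $G$. This changes the regret by a constant factor and does not increase the variation, so we omit it.

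Divide time into $H$ epochs, each epoch into $J$ runs, and each run into $L$ phases of $k$ slots. Leftover slots prolong the last phase. Each epoch uses the cost $f$ with fresh independent uniform signs, so the total variation is at most $2r(H-1)\le V$. Each run draws an independent tour and an independent uniform point $\boldsymbol\xi\in\{n,\dots,3n\}^m$. Its $l$th phase uses the site $(\boldsymbol\xi+\mathbf w_l)/(4n)$.

*Step 1: Per-slot regret.* For distinct sites $\boldsymbol\beta$ and $\boldsymbol\beta'$,

$$\ell_{\boldsymbol\beta}(\boldsymbol\beta)-\ell_{\boldsymbol\beta'}(\boldsymbol\beta)=\frac\kappa2\|\boldsymbol\beta-\boldsymbol\beta'\|^2\ge2r.$$

The feasible point with $\mathbf u=\boldsymbol\beta_t$ and $y^j=-rs_{\boldsymbol\beta_tj}$ therefore has cost $\ell_{\boldsymbol\beta_t}(\boldsymbol\beta_t)-r$. Bounding $f_t(\mathbf x_t)$ from below by the pieces of site $\boldsymbol\beta_t$ gives

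$$f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\ge e_t-\boldsymbol\lambda_t^\top\mathbf g_t(\mathbf x_t) \tag{20}$$

where $e_t:=r+\max_js_{\boldsymbol\beta_tj}y_t^j\ge0$ and $\boldsymbol\lambda_t:=\kappa\boldsymbol\beta_t/\epsilon\ge\mathbf 0$.

*Step 2: The cost of learning.* We adapt the sign-guessing argument for non-smooth minimization [23], [24]. At a point $\mathbf x$, scan the pairs $(\boldsymbol\beta,j)$ in decreasing order of $\ell_{\boldsymbol\beta}(\mathbf u)+|y^j|$, breaking ties by a fixed rule. Read their signs, and stop at the first pair with $s_{\boldsymbol\beta j}y^j\ge0$, if there is one. No unscanned piece exceeds the last scanned one, so the largest scanned piece attains $f(\mathbf x)$. Return its value and gradient. This is a fixed subgradient rule, and its answer depends only on $\mathbf x$ and the signs read.

Condition on all demands, on the learner's random seed, and on the signs read before slot $t$. These determine $\mathbf x_t$, and the unread signs remain independent and uniform. Each newly read sign stops the scan with probability at least $1/2$. Hence a slot reads at most two new signs in expectation.

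Call a site *exhausted* once all its $d$ signs have been read. In the $kLJ$ regular slots of an epoch, at most $2kLJ/d=LJ/8$ sites are exhausted in expectation.

Next we count the sites visited in an epoch. Given the current tour and the earlier runs, $\boldsymbol\xi+\mathbf w_l$ is uniform on $(2n+1)^m\ge2JL$ points. It thus avoids the sites of the epoch's earlier runs with probability at least $1/2$. Hence an epoch visits at least $LJ/4$ distinct sites in expectation.

It follows that, in expectation, at least $kLJ/8$ slots of each epoch begin with their site not exhausted. In such a slot, an unread sign satisfies $s_{\boldsymbol\beta_tj}y_t^j\ge0$ with conditional probability at least $1/2$, and then $e_t\ge r$. Therefore

$$\mathbb E\sum_{t=1}^Te_t\ge\frac{rkLJH}{16}. \tag{21}$$

*Step 3: The gain from shifting work.* Consider a run occupying slots $t_1,\dots,t_2$. For $t$ in this run, let $\mathcal F_t$ be generated by the seed, all signs, and the demands up to and including slot $t$. Then $\mathbf g_t(\mathbf x_t)$ is $\mathcal F_t$-measurable, and $\mathbb E[\boldsymbol\lambda_{t_2}\mid\mathcal F_t]=\boldsymbol\lambda_t$. Thus

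$$\mathbb E\sum_{t=t_1}^{t_2}\boldsymbol\lambda_t^\top\mathbf g_t(\mathbf x_t)=\mathbb E\Big[\boldsymbol\lambda_{t_2}^\top\sum_{t=t_1}^{t_2}\mathbf g_t(\mathbf x_t)\Big]\overset{(a)}\le\frac{\kappa\sqrt m}\epsilon\,\mathbb E\Big\|\Big[\sum_{t=t_1}^{t_2}\mathbf g_t(\mathbf x_t)\Big]^+\Big\|\overset{(b)}\le\frac{\kappa\sqrt m\,B}\epsilon\overset{(c)}\le\frac{rkL}{32} \tag{22}$$

where (a) uses $\mathbf 0\le\boldsymbol\lambda_{t_2}\le(\kappa/\epsilon)\mathbf 1$; (b) follows from (3) and the backlog requirement; and (c) is (19). If $J=H=1$, the run is the whole horizon, so the fit requirement suffices for (b).

Summing (22) over the $JH$ runs, and using (20) and (21), gives $\mathbb E\,{\rm Reg}^{\rm d}_T\ge rkLJH/32$. Some realization of the instance has at least this expected regret.

Finally, if $n=L=J=1$, use the site $\mathbf 0$ in every slot. Each epoch visits one site, so (21) still holds. Moreover $\boldsymbol\lambda_t=\mathbf 0$, so Step 3 is not needed. ∎

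It remains to choose the parameters. In each case below, we take $r=k^{-1/2}$ and prove a bound of order $T/\sqrt k$, up to a logarithm in one case. We use $\lfloor x\rfloor\ge x/2$ for $x\ge1$, together with the following consequence of (9):

$$k\ge\delta_j^{-2}\quad\Longrightarrow\quad k^{1+j/4}\big(1+V\sqrt k\big)\ge T. \tag{23}$$

*The term $T\delta_0$.* Take $n=L=J=1$, $k=\lceil\delta_0^{-2}\rceil\le T$, and $H=\lfloor\min\{1+V\sqrt k/2,\ T/k\}\rfloor$. By (23), $kH\ge T/4$. Both minimax regrets are therefore $\Omega(T\delta_0)$ for every $B$.

Since $\delta_0\ge T^{-1/2}$, this already gives the bound $\Omega(T/\sqrt k)$ for any $k>T$. We may thus assume $k\le T$ from now on.

*Backlog.* Let $\nu\in\{1,2\}$ with $\nu\le m$, and let $k\ge\delta_m^{-2}$. Set

$$n=\big\lfloor\min\{k^{1/4},(T/k)^{1/\nu}\}\big\rfloor.$$

Given an $(n,L)$-tour with $L\le n^\nu$, set

$$J=\Big\lfloor\frac{\min\{n^m,T/k\}}L\Big\rfloor,\qquad H=\Big\lfloor\min\Big\{1+\frac{V\sqrt k}2,\ \frac T{kLJ}\Big\}\Big\rfloor.$$

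These are positive integers satisfying (18). Since $n^m\ge2^{-m}\min\{k^{m/4},T/k\}$, relation (23) gives

$$kLJH\ge\tfrac14\min\big\{kn^m(1+V\sqrt k/2),\ T\big\}\ge2^{-m-3}\,T.$$

Hence $\mathcal R^{\rm q}=\Omega(T/\sqrt k)$ whenever (19) holds.

For part (i), take $\nu=2$. Lemma 2 provides tours with $n^2/\rho\le L\le n^2$, where $\rho=8$ for $m\ge3$ and $\rho=\mathcal O(\log(2T))$ for $m=2$. The choice $k=\lceil\max\{C\rho B,\delta_m^{-2}\}\rceil$ satisfies (19). This proves the lower bound in (12), with a loss of $\sqrt\rho$ when $m=2$.

For part (ii), take $\nu=1$, $L=n$, and $k=\lceil\max\{(CB)^{4/3},\delta_m^{-2}\}\rceil$. Then $k/n\ge k^{3/4}\ge CB$, which is (19). The assumption on $B$ gives $k=\mathcal O(\delta_m^{-2})$, as required.

*Fit.* Here $J=H=1$. For part (i), take $k=\lceil\max\{C\rho B,T^{2/3}\}\rceil$, $n=\lfloor(T/k)^{1/2}\rfloor\le k^{1/4}$, and a tour with $n^2/\rho\le L\le n^2$. Conditions (18) and (19) hold, and $kL\ge T/(4\rho)$. Lemma 3 gives $\mathcal R^{\rm f}=\Omega\big(T/(\rho\sqrt k)\big)$. This proves the lower bound in (13), with a loss of at most $\rho^{3/2}$ when $m=2$.

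For part (iii), take $k=\lceil\max\{(CB)^{4/3},T^{4/5}\}\rceil=\mathcal O(T^{4/5})$ and $n=L=\lfloor T/k\rfloor\le k^{1/4}$. Again (18) and (19) hold, and $kL\ge T/2$. Hence $\mathcal R^{\rm f}=\Omega(T^{3/5})$, which completes the proof of Theorem 3. ∎
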